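# On the global robustness lost by taking pairwise differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized S-estimators, the Theil–Sen estimator and symmetrized scatter matrices depend on the data only through the distribution of the pairwise differences. We determine how much global robustness this costs. Let $\epsilon=1/2-\delta$ be the fraction of contamination, and let $Q(\delta)$ be the upper $\delta$-quantile of the absolute error. Assume that the errors are symmetric and log-concave, and that the regressors have a smooth density with uniformly bounded projection densities. We prove that the maxbias curve of every regression functional of the pairwise differences grows at least like $Q(\delta)/\delta$ as $\delta\to0$. The least quartile difference estimator attains this order. When the error and regressor densities are known, the original observations allow the order $1/\delta$, and so do the differences within triples. With normal regressors, taking pairs therefore costs a factor of order $\sqrt{\log(1/\delta)}$ for normal errors. For Student errors with $\nu>1$ degrees of freedom, we show that the factor is $\delta^{-1/\nu+o(1)}$. The lower bounds come from contaminated distributions with distant slopes whose characteristic functions have the same modulus.

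**Running title:** Robustness of pairwise differences

**Key words:** Explosion rate, Maxbias curve, GS-estimators, Least quartile difference, Symmetrization, Phase retrieval, Fixed effects.

**AMS subject classification:** 62F35, 62J05, 42A38.

## 1 Introduction

Let $\mathbf z_i=(\mathbf x_i,y_i)$ be observations from the linear model

$$y_i=\alpha+\boldsymbol\theta'\mathbf x_i+u_i,\qquad i=1,\dots,n,\tag{1}$$

with $p$ random regressors, and suppose that a fraction $\epsilon=1/2-\delta$ of them is arbitrary. Passing to the differences $\mathbf z_i-\mathbf z_j$ removes the intercept and symmetrizes the errors. Many robust procedures begin with this step. Among them are the Theil–Sen estimator (Sen, 1968), the generalized S-estimators (GS-estimators) of Croux, Rousseeuw and Hössjer (1994), least trimmed differences (Stromberg *et al.*, 2000) and symmetrized scatter matrices (see Nordhausen and Tyler, 2015).

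Several of these estimators have breakdown point $1/2$. To tell such estimators apart, Berrendero *et al.* (1998) proposed comparing their maxbias curves $B(\epsilon)$ as $\delta\to0$. The limit of the ratio of two curves is their *relative explosion rate*. Berrendero (2002) made this comparison for GS-estimators in the normal model. His results show that a score function of finite order $\kappa$ at zero gives a maxbias of order $\delta^{-1-1/\kappa}$, and he recommended the jump function, which gives the least quartile difference estimator (LQD). He measured the price of taking differences by comparing GS-estimators with the corresponding S-estimators. For LQD against the least median of squares, the rate is 1.91.

Two questions remain. Could a different use of the pairwise differences give a better order than LQD? And is the price of taking differences really a bounded factor?

**Example.** Take $p=1$ and $\alpha=0$, with standard normal regressors and errors. The median of the ratios $y_i/x_i$ has maxbias $\tan\{\pi\epsilon/(2(1-\epsilon))\}\sim1/(2\pi\delta)$ (see Martin *et al.*, 1989). The same rule applied to the differences is the Theil–Sen estimator, which breaks down at $\epsilon\approx0.29$. LQD recovers the breakdown point $1/2$, but its maxbias has order $\sqrt{\log(1/\delta)}/\delta$. One might attribute the extra factor to the minimization of a residual scale, since the least median of squares has it too. We will see that no functional of the pairwise differences can avoid it.

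We answer both questions by a lower bound for all such functionals, with no equivariance or continuity requirement. For symmetric log-concave errors and smooth regressor densities satisfying **A2** below, LQD has the best possible order. This order exceeds the one available from the original observations by a factor equal to an extreme quantile of the errors. For Student errors the loss is a power of $\delta$. When the errors have a finite mean, we also show that differences within triples have the same optimal order as the original observations.

Earlier optimality results concern either unrestricted estimators (He and Simpson, 1993) or classes defined by residual criteria (Martin *et al.*, 1989; Yohai and Zamar, 1993). Recent work on optimal errors near the breakdown point treats the estimation of a mean (Chen *et al.*, 2025; Peng and Neykov, 2026). The standard lower bound places one distribution in two contamination neighborhoods. Applied to the observations, it cannot detect a loss due to differencing. Nor can it be applied by treating the differences as arbitrarily contaminated at level $2\epsilon-\epsilon^2$, for that would rule out the breakdown point of LQD. We construct instead two *different* contaminated distributions whose differences have the same law.

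Section 2 sets up the problem. Section 3 contains the lower bound and the optimality of LQD. Section 4 compares pairs with triples and with the original observations, and gives consequences for scatter matrices and panel data. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 Bias bounds for estimators based on differences

Let $\mathbf x$ and $u$ be independent, with densities $g$ and $f$. Write

$$S(r)=\mathrm P\{|u|>r\},\qquad Q(\eta)=\inf\{r\ge0:S(r)\le\eta\},$$

and split $\mathbf x=(x_1,\tilde{\mathbf x})$. We make two assumptions.

**A1.** *$f$ is even and nonincreasing on $(0,\infty)$. There is $a>0$ such that $(1+r)f(r)\ge aS(r)$ for all $r>0$.*

**A2.** *(i) If $g_{\mathbf e}$ denotes the density of $\mathbf e'\mathbf x$, then $M=\sup_{\|\mathbf e\|=1}\|g_{\mathbf e}\|_\infty<\infty$. (ii) There are $\rho,g_0>0$ and a probability density $\tilde g$ on $\mathbb R^{p-1}$ such that, possibly after a translation, $g(x_1,\tilde{\mathbf x})\ge g_0\tilde g(\tilde{\mathbf x})$ whenever $|x_1|\le2\rho$.*

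For $p=1$ we put $\tilde g=1$. Assumption **A1** holds for the Student densities. It also holds for every even log-concave density, since its hazard rate is nondecreasing. Assumption **A2**(ii) holds for every continuous $g$.

Let $P_{\boldsymbol\theta}$ be the law of $(\mathbf x,\boldsymbol\theta'\mathbf x+u)$. To leave the intercept and the location of the regressors free, define

$$V_\epsilon(\boldsymbol\theta)=\{(1-\epsilon)P+\epsilon G:\ P\text{ a translate of }P_{\boldsymbol\theta},\ G\text{ any distribution}\}.$$

The maxbias curve of a functional $\mathbf T$ is

$$B_{\mathbf T}(\epsilon)=\sup_{\boldsymbol\theta}\ \sup_{H\in V_\epsilon(\boldsymbol\theta)}\|\mathbf T(H)-\boldsymbol\theta\|.\tag{2}$$

For equivariant functionals in the standardized normal model, this is the usual curve. Throughout, $\delta=1/2-\epsilon>0$, and $\asymp$ means that a ratio stays between two positive constants as $\delta\to0$.

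**Definition 1.** *Let $\mathbf z_1,\mathbf z_2,\mathbf z_3$ be independent with law $H$. Let $D_2(H)$ be the law of $\mathbf z_2-\mathbf z_1$, let $D_3(H)$ be the law of $(\mathbf z_2-\mathbf z_1,\mathbf z_3-\mathbf z_1)$, and let $D_\infty(H)=H$. A functional is of* type $m$ *if it depends on $H$ only through $D_m(H)$.*

The procedures listed in the first paragraph of the Introduction are of type 2. So is any regression functional applied to the differences. The repeated median, which groups the differences that share an observation, is not defined through $D_2(H)$.

The limits of each type are described by

$$b_m(\epsilon)=\sup\{\|\boldsymbol\theta_1-\boldsymbol\theta_0\|:\ D_m(H_0)=D_m(H_1)\text{ for some }H_0\in V_\epsilon(\boldsymbol\theta_0),\ H_1\in V_\epsilon(\boldsymbol\theta_1)\}.\tag{3}$$

Clearly $b_\infty\le b_3\le b_2$. The next lemma adapts a classical argument (Donoho and Liu, 1988; He and Simpson, 1993).

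**Lemma 1.** *Assume* **A2** *and let $m\in\{2,3,\infty\}$. Every functional of type $m$ satisfies $B_{\mathbf T}(\epsilon)\ge b_m(\epsilon)/2$. There is a functional of type $m$, depending on $f$ and $g$ but not on $\epsilon$, such that $B_{\mathbf T}(\epsilon)\le b_m(\epsilon)$ for all $\epsilon<1/2$.*

Thus the order of $b_m$ is the best explosion order for functionals of type $m$.

## 3 Global robustness of estimators based on pairs

The lower bound involves the following measure of the smoothness of $g$.

**Definition 2.** *A number $L\ge1$ is a* $\delta$-bandwidth *of $g$ if there is an integrable $g^+\ge g$, with $\int g^+\le1+\delta$, whose Fourier transform vanishes on $\{\boldsymbol\xi:|\xi_1|\ge L\}$.*

If $g$ has an integrable $j$th derivative in $x_1$, then it has a $\delta$-bandwidth of order $\delta^{-1/j}$ (Lemma 3 in the Appendix). Our main result is the following.

**Theorem 1.** *Under* **A1** *and* **A2** *there is $c>0$, depending only on $f$, $\rho$ and $g_0$, with the following property. If $L\ge\log(1/\delta)$ is a $\delta$-bandwidth of $g$ and $\delta L\le c$, then*

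$$b_2(\epsilon)\ge c\,\frac{Q(\delta L)}{\delta}.\tag{4}$$

*The condition $L\ge\log(1/\delta)$ is not needed if*

$$g(x_1,\tilde{\mathbf x})\ge g_0\,\tilde g(\tilde{\mathbf x})/(1+x_1^2)\quad\text{for all }\mathbf x.\tag{5}$$

The idea of the proof is as follows. Take as coordinates the residuals from two distant slopes. The two central densities then form long ridges that cross, and their Fourier transforms are concentrated near the coordinate axes. To obtain a member of either neighborhood from their sum, we must remove a mass of order $\delta$ from the ridge of the other model. We choose the two removed pieces so that their transforms agree near the axes and have the same modulus elsewhere.

We now turn to the upper bound. LQD is any minimizer, over $\mathbf t$, of the first quartile of $|y-\mathbf t'\mathbf x|$ under $D_2(H)$. It does not use $f$ or $g$. Inequality (6) below is an elementary counterpart of the exact bias calculation of Croux *et al.* (1994). We write $\partial_1$ for the weak derivative in $x_1$.

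**Theorem 2.** *Under* **A1** *and* **A2**,

$$\tfrac12\,b_2(\epsilon)\le B_{\mathrm{LQD}}(\epsilon)\le8M\,\frac{Q(\delta/2)}{\delta}.\tag{6}$$

*Moreover, the following statements hold as $\delta\to0$.*

*(a) If $\partial_1g$ is integrable, then $\delta\,b_2(\epsilon)\to\infty$ if and only if the errors are unbounded.*

*(b) If $\partial_1^2g$ is integrable and $f$ is log-concave, then*

$$b_2(\epsilon)\asymp B_{\mathrm{LQD}}(\epsilon)\asymp Q(\delta)/\delta.\tag{7}$$

*(c) If $\partial_1^jg$ is integrable for every $j$, then $b_2(\epsilon)$ and $B_{\mathrm{LQD}}(\epsilon)$ are both of the form $\delta^{-1+o(1)}Q(\delta)$.*

*(d) If $g$ satisfies (5) and has a compactly supported Fourier transform, then (7) holds. Such densities, satisfying* **A2**, *exist for every $p$.*

**Remark 1:** In the standard normal model the constants in (7) do not depend on $p$. Hence there is an absolute constant $c_*>0$ such that

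$$\liminf_{\epsilon\to1/2}\frac{B_{\mathbf T}(\epsilon)}{B_{\mathrm{LQD}}(\epsilon)}\ge c_*$$

for every functional $\mathbf T$ of type 2. This holds even if $\mathbf T$ uses the true error scale, the true covariance of the regressors and the value of $\epsilon$. By part (d), there is also no error density satisfying **A1** for which a functional of type 2 has a better order than LQD at all regressor densities satisfying **A2**.

## 4 Comparison with triples and with the original observations

To interpret Theorem 2 we need the orders of $b_\infty$ and $b_3$. The first comes from a total variation calculation of the classical kind. The second needs more, because $D_3(H)$ does not always determine $H$ up to translation (see Jaming and Kolountzakis, 2003).

**Theorem 3.** *Assume* **A1**, **A2** *and $E|u|<\infty$. Then, as $\delta\to0$,*

$$b_\infty(\epsilon)\sim\frac{M\,E|u|}{\delta}\qquad\text{and}\qquad b_3(\epsilon)\asymp\frac1\delta.$$

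*If the characteristic function of $u$ has no real zeros, then $b_3(\epsilon)/b_\infty(\epsilon)\to1$.*

The last condition holds for normal, Laplace, logistic and Student errors. Table 1 collects some instances of Theorems 2 and 3.

| Errors | $b_\infty$ and $b_3$ | $b_2$ and $B_{\mathrm{LQD}}$ |
|---|---|---|
| Uniform | $\delta^{-1}$ | $\delta^{-1}$ |
| Normal | $\delta^{-1}$ | $\delta^{-1}\sqrt{\log(1/\delta)}$ |
| Laplace, logistic | $\delta^{-1}$ | $\delta^{-1}\log(1/\delta)$ |
| Student, $\nu>1$ | $\delta^{-1}$ | $\delta^{-1-1/\nu+o(1)}$ |

*Table 1: Explosion orders for normal regressors.*

For small $\epsilon$, taking differences nearly doubles the fraction of outliers, so one might expect $b_2$ to be about twice $b_\infty$. In the normal model this is not so.

**Theorem 4.** *For standard normal regressors and errors, $b_2(\epsilon)\sim b_\infty(\epsilon)\sim\pi\epsilon$ as $\epsilon\to0$.*

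We close the section with two consequences of the lower bound. For positive definite matrices, let $\operatorname{cond}(\Gamma_0,\Gamma_1)$ be the ratio of the largest to the smallest eigenvalue of $\Gamma_0^{-1}\Gamma_1$.

**Corollary 1.** *In any dimension at least two, let $H_0$ and $H_1$ range over the $\epsilon$-contaminations of nondegenerate normal laws $N(\boldsymbol\mu_0,\Gamma_0)$ and $N(\boldsymbol\mu_1,\Gamma_1)$. The supremum of $\operatorname{cond}(\Gamma_0,\Gamma_1)$ has order $\delta^{-4}$ under the constraint $H_0=H_1$. It has order $\delta^{-4}\log^2(1/\delta)$ under the constraint $D_2(H_0)=D_2(H_1)$. In particular, every symmetrized scatter functional has a worst-case condition number, relative to the true covariance, of order at least $\delta^{-2}\log(1/\delta)$.*

In panel data with fixed effects (see Bramati and Croux, 2007, for robust methods), the model itself can force the restriction to differences. The bound then applies to all estimators.

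**Corollary 2.** *Suppose that we observe $\mathbf z_{ij}=\mathbf a_i+\mathbf z^\circ_{ij}$, for $i=1,\dots,n$ and $j=1,2$. Here the $\mathbf z^\circ_{ij}$ are independent with law $H\in V_\epsilon(\boldsymbol\theta)$, and the $\mathbf a_i\in\mathbb R^{p+1}$ are unknown unit effects in the regressors and the response. For every $n$, every estimator $\widehat{\boldsymbol\theta}$ and every $b<b_2(\epsilon)$,*

$$\sup_{\boldsymbol\theta,\,H,\,\mathbf a_1,\dots,\mathbf a_n}\mathrm P\{\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|>b/2\}\ge1/2.$$

With three periods, by contrast, the law of the within-unit differences confines $\boldsymbol\theta$ to a set of diameter at most $b_3(\epsilon)$. Under the assumptions of Theorem 3 this is $O(1/\delta)$.

## 5 Conclusions

For symmetric log-concave errors and the smooth regressor densities considered here, LQD has the optimal explosion order among all functionals of the pairwise differences. The preference for the jump score function in Berrendero (2002) therefore holds, at the level of orders, far outside the class of GS-estimators. On the other hand, the price of taking differences is unbounded when the errors are unbounded. The comparison with S-estimators in the normal model could not show this, because the least median of squares misses the optimal order by the same factor.

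Some questions are left open. We have not found the constant in (7). For Student errors and normal regressors we have determined only the exponent. We do not know whether the loss persists when the regressor density has jumps. Finally, the functional of type 3 given by Lemma 1 is not explicit and uses $f$ and $g$, so a practical estimator based on triples with order $1/\delta$ is still to be found.

## Appendix. Proofs.

We write $\widehat\phi(\boldsymbol\xi)=\int e^{-i\boldsymbol\xi'\mathbf z}\phi(\mathbf z)\,d\mathbf z$, and similarly for measures. The transform of $D_2(H)$ is $|\widehat H|^2$. Inequalities between densities hold almost everywhere. Note that $H\in V_\epsilon(\boldsymbol\theta)$ if and only if $H\ge(1-\epsilon)P$ for some translate $P$ of $P_{\boldsymbol\theta}$. We begin with three preliminary facts.

First, $S'=-2f$ and **A1** imply that $(1+r)^{2a}S(r)$ is nonincreasing. Hence

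$$1+Q(\eta)\le(\eta_1/\eta)^{1/(2a)}\,(1+Q(\eta_1)),\qquad0<\eta\le\eta_1\le1.\tag{8}$$

In particular, $Q(\delta)\le\delta^{-1/(2a)}$, and $Q(\lambda\delta)\asymp Q(\delta)$ for fixed $\lambda>0$.

Second, let $p_0$ and $p_1$ be the densities of translates of $P_{\boldsymbol\theta_0}$ and $P_{\boldsymbol\theta_1}$. Then

$$\int\min(p_0,p_1)\ge\frac{2\delta}{1-\epsilon}\quad\Longrightarrow\quad b_\infty(\epsilon)\ge\|\boldsymbol\theta_1-\boldsymbol\theta_0\|.\tag{9}$$

Indeed, $(1-\epsilon)\max(p_0,p_1)$ then has mass at most one, and can be completed to a distribution in both neighborhoods. The hypothesis holds whenever the integral is at least $4\delta$.

Third, we fix some kernels. Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Let $k$ be the average of the Fejér density $(1-\cos r)/(\pi r^2)$ and its translates by $\pm\pi$. Then $\widehat k(t)=0$ for $|t|\ge1$, and $(1+r^2)k(r)$ is bounded above and below by positive constants. Put $k_\lambda(r)=\lambda k(\lambda r)$. For $\lambda\ge\mu>0$, it follows that

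$$k_\lambda(r)\le C\frac\lambda\mu k_\mu(r)\ \text{ for all }r,\qquad k_\lambda(r)\le C\frac\mu\lambda k_\mu(r)\ \text{ for }|r|\ge\frac\rho\mu.\tag{10}$$

Since $f$ is bounded below near zero, we can also fix a smooth even probability density $K$, supported in $[-1,1]$, with $K\le Cf$. Here, in Lemma 2 and in the proof of Theorem 1, $C$ denotes constants that depend only on $f$, $\rho$ and $g_0$.

**Proof of Lemma 1:** If $D_m(H_0)=D_m(H_1)$, then $\mathbf T(H_0)=\mathbf T(H_1)$. The lower bound follows from the triangle inequality.

For the upper bound, call $(\epsilon,\boldsymbol\theta)$ *compatible* with $D$ if $\epsilon<1/2$ and $D=D_m(H)$ for some $H\in V_\epsilon(\boldsymbol\theta)$. We claim that, if compatible pairs exist, one of them has the smallest $\epsilon$.

Take compatible pairs $(\epsilon_n,\boldsymbol\theta_n)$ with $\epsilon_n$ decreasing to the infimum, and corresponding $H_n\ge(1-\epsilon_n)P_n$. The law $D^*=D_2(H_n)$ does not depend on $n$, and $D_2(P_n)\le4D^*$. Under $D_2(P_n)$ the last coordinate has density at most $M/\|\boldsymbol\theta_n\|$, so $\boldsymbol\theta_n$ is bounded.

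If $m=\infty$, then $P_n\le2D$, so the translations defining $P_n$ are bounded too. If $m\in\{2,3\}$, translate $H_n$ so that $P_n=P_{\boldsymbol\theta_n}$. The law of the difference of independent draws from $H_n$ and $P_n$ is at most $2D^*$, so the sequence $H_n$ is tight. In either case a weak limit along a subsequence proves the claim.

Let $\mathbf T$ be the slope of a compatible pair with the smallest $\epsilon$, or $\mathbf 0$ if there is no compatible pair. The neighborhoods increase with $\epsilon$, so $B_{\mathbf T}\le b_m$. ∎

The next lemma constructs the piece to be removed from the ridges. It uses the factor $(1-i\tau s)/(1+i\tau s)$, a classical source of non-uniqueness in one-dimensional phase retrieval (see Rosenblatt, 1984). For a function on $\mathbb R^2$, write $W^\top(v,w)=W(w,v)$.

**Lemma 2.** *Let $\tau\ge1$ and $0<\ell\le1/\tau$, and put $\gamma(w)=\min\{1,|w|^{-1},\tau w^{-2}\}$. There is a real integrable function $W$ on $\mathbb R^2$, with $\int W=1$, that has the following properties.*

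*(i) $|\widehat W|=|\widehat{W^\top}|$ everywhere, and $\widehat W(s,t)=\widehat{W^\top}(s,t)$ when $\min(|s|,|t|)\le\ell$.*

*(ii) $W\le U+N_0$, where*

$$U(v,w)=Ck_{1/\tau}(v)K(w)+Ck_\ell(v)\gamma(w),$$

*$N_0\ge0$, $\int N_0\le C\tau\ell$, and $\widehat N_0(s,t)=0$ for $|t|\ge\ell$.*

**Proof:** Put

$$\psi(t)=-2\arctan(\tau t),\qquad\beta(s,t)=1-[1-\chi(s/\ell)][1-\chi(t/\ell)],$$

and define

$$\widehat W(s,t)=\widehat K(s)\widehat K(t)\exp\{i\psi(s)+i\beta(s,t)\psi(t)\}.$$

This is a Schwartz function, equal to one at the origin, and it is conjugated by $(s,t)\mapsto(-s,-t)$. So $W$ is real and integrable, with integral one. Property (i) holds because $|\widehat W(s,t)|=|\widehat K(s)\widehat K(t)|$ and because $\beta=1$ when $\min(|s|,|t|)\le\ell$.

For (ii), write $W=W_1+W_2+W_3$, where

$$\widehat W_1=\widehat K(s)e^{i\psi(s)}\widehat K(t),\qquad\widehat W_2=\widehat W_1\Phi,\qquad\widehat W_3=\widehat W_1\Psi,$$

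$$\Phi=e^{i\chi(s/\ell)\psi(t)}-1,\qquad\Psi=e^{i\beta(s,t)\psi(t)}-e^{i\chi(s/\ell)\psi(t)}.$$

*The term $W_1$.* The function $e^{i\psi(s)}=2/(1+i\tau s)-1$ is the transform of twice the exponential law $\mathcal E_\tau$ with mean $\tau$, minus a unit mass at zero. Therefore $\|W_1\|_1\le3$. Since $K$ is supported in $[-1,1]$ and $\tau\ge1$,

$$W_1(v,w)\le2(K*\mathcal E_\tau)(v)K(w)\le C\tau^{-1}e^{-|v|/\tau}K(w)\le Ck_{1/\tau}(v)K(w).$$

*The term $W_2$.* The function $\Phi$ vanishes for $|s|\ge2\ell$. For $j=0,1,2$,

$$|\partial_s^j\Phi|\le C\ell^{-j},\qquad|\partial_s^j\partial_t\Phi|\le C\ell^{-j}|\psi'(t)|,\qquad|\partial_s^j\partial_t^2\Phi|\le C\ell^{-j}\big(|\psi''(t)|+\psi'(t)^2\big).$$

We have $\int|\psi'|=2\pi$ and $\int(|\psi''|+\psi'^2)\le C\tau$. The $j$th derivative of $\widehat K(s)e^{i\psi(s)}$ is bounded by $C\tau^j\le C\ell^{-j}$. Leibniz's formula now gives

$$\iint|\partial_s^j\partial_t^n\widehat W_2|\,ds\,dt\le\begin{cases}C\ell^{1-j},&n=0,1,\\ C\ell^{1-j}\tau,&n=2.\end{cases}$$

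By Fourier inversion the same bounds hold for $|v^jw^nW_2(v,w)|$. Taking $j\in\{0,2\}$ and $n\in\{0,1,2\}$, we obtain

$$|W_2(v,w)|\le C\ell\min\{1,(\ell v)^{-2}\}\gamma(w)\le Ck_\ell(v)\gamma(w).$$

*The term $W_3$.* The function $\Psi$ vanishes for $|t|\ge2\ell$. For $|s|\ge2\ell$ it equals $\Psi_0(t)=e^{i\chi(t/\ell)\psi(t)}-1$. Thus $\Psi=\Psi_0+\Psi_1$, with $\Psi_1$ supported in $[-2\ell,2\ell]^2$.

On $[-2,2]$, the function $t\mapsto\psi(\ell t)$ and its first two derivatives are bounded by $C\tau\ell$. The same bound therefore holds for $\Psi_0(\ell t)$, for $\Psi_1(\ell s,\ell t)$, and for their derivatives of order at most two in each variable. Their inverse transforms, on $\mathbb R$ and $\mathbb R^2$ respectively, consequently have $L^1$ norm at most $C\tau\ell$. This norm is unchanged by dilating the transform. Since $\|W_1\|_1\le3$, we get $\|W_3\|_1\le C\tau\ell$.

Finally, $\widehat W_3=\chi(t/(2\ell))\widehat W_3$, and the inverse transform of $\chi(t/(2\ell))$ is bounded in modulus by $Ck_\ell$. Hence

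$$W_3(v,w)\le N_0(v,w):=C\int|W_3(v,w-r)|\,k_\ell(r)\,dr,$$

and $N_0$ has the stated properties. ∎

**Proof of Theorem 1:** We first choose a large constant $A\ge2$, and then choose $c$ small in terms of $A$. Note that $\delta\le\delta L\le c$. Put

$$\eta=A^2\delta L<1,\qquad R=Q(\eta).$$

By (8), $Q(\delta L)\le A^{1/a}(1+R)$. It is therefore enough to bound $b_2(\epsilon)$ below by a constant times $(1+R)/\delta$.

We compare the slopes $\boldsymbol\theta_0=\mathbf 0$ and $\boldsymbol\theta_1=(\Delta,0,\dots,0)'$. Use the coordinates $(v,w,\tilde{\mathbf x})$, where $v=y$ and $w=y-\Delta x_1$. This change is linear and invertible, so it preserves equality of the laws of differences. The two central densities become

$$p_0=\frac1\Delta\,g\Big(\frac{v-w}\Delta,\tilde{\mathbf x}\Big)f(v),\qquad p_1=\frac1\Delta\,g\Big(\frac{v-w}\Delta,\tilde{\mathbf x}\Big)f(w).\tag{11}$$

Suppose first that $R<A$. Fix $r_0>0$ with $f(r_0)>0$, and take $\Delta=r_0^2g_0f(r_0)/\delta$. For small $c$ we have $r_0\le\rho\Delta$, and integration over $|v|,|w|\le r_0$ gives $\int\min(p_0,p_1)\ge4\delta$. By (9), $b_2(\epsilon)\ge\Delta$, which suffices in this case.

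From now on $R\ge A$. Set

$$\tau=\frac RA,\qquad\Delta=\frac R{A^2\delta},\qquad\ell=\frac{AL}\Delta,\qquad\omega=12\delta.$$

Then $\tau\ge1$, $\tau/\Delta=A\delta$, $\tau\ell=\eta$ and $1/\Delta\le\ell\le1/\tau$. For small $c$, also $R\le\min(\rho,1)\Delta$. We will prove that $b_2(\epsilon)\ge\Delta$, which again suffices. Let $W$, $U$ and $N_0$ be given by Lemma 2.

*Step 1: most of $\omega U\tilde g$ lies under $p_1$.* Let

$$\Omega=\{(v,w):|w|<R,\ |v|\le\rho\Delta\}.$$

If (5) is assumed, take instead $\Omega=\{|w|<R\}$. By **A2**(ii) or (5), respectively,

$$p_1\ge C^{-1}k_{1/\Delta}(v)f(w)\tilde g(\tilde{\mathbf x})\qquad\text{for }(v,w)\in\Omega.\tag{12}$$

For $|w|<R$ we have $S(|w|)>\eta$, so **A1** gives

$$\gamma(w)\le\frac2{1+|w|}\le\frac{2f(w)}{a\eta}.$$

Together with $K\le Cf$ and the first inequality in (10), this yields

$$\omega U(v,w)\le C\delta\Big(\frac\Delta\tau+\frac{\ell\Delta}\eta\Big)k_{1/\Delta}(v)f(w)=\frac{2C}A\,k_{1/\Delta}(v)f(w).$$

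If $A$ is large, it follows that $\omega U\tilde g\le p_1$ on $\Omega$.

*Step 2: the remainder has a small majorant.* We have $K(w)=0$ for $|w|\ge R$. For $|v|>\rho\Delta$ we use the second inequality in (10). Thus, outside $\Omega$, $U$ is bounded by

$$N_1(v,w)=Ck_\ell(v)\frac\tau{w^2}I\{|w|\ge R\}+Ck_{1/\Delta}(v)\Big[A\delta K(w)+\frac{\gamma(w)}{AL}\Big].$$

Under (5) the second summand is not needed, and we omit it. In both cases $\widehat N_1(s,t)=0$ for $|s|\ge\ell$.

The first summand has integral $2C\tau/R=2C/A$. When the second is present, $L\ge\log(1/\delta)$. Since $\tau\le Q(\delta)\le\delta^{-1/(2a)}$, we then have $\int\gamma=4+2\log\tau\le CL$. Hence $N=N_0+N_1$ satisfies

$$\int N\le C\,(A^{-1}+A\delta+A^2\delta L)\le1/4,$$

once $A$ is large and then $c$ is small. Also, $\widehat N(s,t)=0$ when $\min(|s|,|t|)>\ell$.

The bound (12) holds for $p_0$ with $v$ and $w$ interchanged. Steps 1 and 2 therefore give, on the whole space,

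$$\omega W\tilde g\le p_1+\omega N\tilde g,\qquad\omega W^\top\tilde g\le p_0+\omega N^\top\tilde g.\tag{13}$$

*Step 3: the contaminated distributions.* Define $p_0^+$ and $p_1^+$ by putting $g^+$ in place of $g$ in (11). For $\lambda\ge0$, let

$$\Lambda=(1+\lambda)p_0^++p_1^++\omega(N+N^\top)\tilde g.$$

At $\lambda=0$,

$$\int\Lambda-\omega\le2+2\delta-\frac\omega2=2-4\delta\le\frac1{1-\epsilon}.$$

We may thus choose $\lambda\ge0$ so that $\int\Lambda-\omega=1/(1-\epsilon)$. Put

$$h_0=(1-\epsilon)(\Lambda-\omega W\tilde g),\qquad h_1=(1-\epsilon)(\Lambda-\omega W^\top\tilde g).$$

Both functions integrate to one. By (13), $h_0\ge(1-\epsilon)p_0$ and $h_1\ge(1-\epsilon)p_1$. They are therefore the densities of distributions $H_0\in V_\epsilon(\boldsymbol\theta_0)$ and $H_1\in V_\epsilon(\boldsymbol\theta_1)$.

*Step 4: the differences have the same law.* A change of variables gives

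$$\widehat{p_0^+}(s,t,\boldsymbol\zeta)=\widehat f(s+t)\,\widehat{g^+}(-\Delta t,\boldsymbol\zeta),\qquad\widehat{p_1^+}(s,t,\boldsymbol\zeta)=\widehat f(s+t)\,\widehat{g^+}(\Delta s,\boldsymbol\zeta).$$

Since $\Delta\ell\ge L$, the transform $\widehat\Lambda$ vanishes when $\min(|s|,|t|)>\ell$. In that region $|\widehat h_0|=|\widehat h_1|$, by the first part of Lemma 2(i). In the complementary region $\widehat h_0=\widehat h_1$, by the second part. Hence $D_2(H_0)=D_2(H_1)$, and $b_2(\epsilon)\ge\Delta$. ∎

One-sided approximation by functions with compactly supported transform is classical (see Vaaler, 1985). We need only the following simple version.

**Lemma 3.** *If $\partial_1^jg$ is integrable, where $j\ge1$, then every $L\ge1$ with $C_jL^{-j}\|\partial_1^jg\|_1\le\delta$ is a $\delta$-bandwidth of $g$. Here $C_j$ depends only on $j$. If $\partial_1g$ is integrable and $\eta>0$ is fixed, then $\eta/\delta$ is a $\delta$-bandwidth for all small $\delta$.*

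**Proof:** Let $\widehat Y(t)=\chi(2t)$. The Schwartz function $Y$ has integral one, and all its moments of positive order vanish. Consequently

$$Z(r)=\frac1{(j-1)!}\Big[r^{j-1}I\{r>0\}-\int_{-\infty}^r(r-s)^{j-1}Y(s)\,ds\Big]$$

is bounded and decreases rapidly at both ends, so $|Z|\le C_jk$. Its $j$th derivative is a unit mass at zero minus $Y$.

Write $Y_L=LY(L\,\cdot)$ and $Z_L=LZ(L\,\cdot)$, and let $*$ denote convolution in $x_1$. If $\phi$ and $\partial_1^j\phi$ are integrable, then

$$\phi=\phi*Y_L+L^{-j}(\partial_1^j\phi)*Z_L\le\phi*Y_L+C_jL^{-j}|\partial_1^j\phi|*k_L.$$

The right side has integral $\int\phi+C_jL^{-j}\|\partial_1^j\phi\|_1$, and its transform vanishes for $|\xi_1|\ge L$. This proves the first assertion.

For the second, write $g=\phi_1+\phi_2$, where $\phi_2$ is a mollification of $g$ and $C_1\|\partial_1\phi_1\|_1\le\eta/2$. Apply the bound to $\phi_1$ with $j=1$ and to $\phi_2$ with $j=2$. For $L=\eta/\delta$, the total excess mass is at most $\delta/2+O(\delta^2)$. ∎

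**Proof of Theorem 2:** The first inequality in (6) follows from Lemma 1. For the second, let $H\in V_\epsilon(\boldsymbol\theta)$, $D=D_2(H)$ and $q=2Q(\delta/2)$. Counting only pairs of uncontaminated observations,

$$D\{|y-\boldsymbol\theta'\mathbf x|\le q\}\ge(1-\epsilon)^2(1-\delta)>1/4.\tag{14}$$

If at least one member of a pair is uncontaminated, the difference of the residuals at $\mathbf t\ne\boldsymbol\theta$ has density at most $M/\|\mathbf t-\boldsymbol\theta\|$. So, if the first quartile at $\mathbf t$ is at most $q$, then

$$\frac14\le\epsilon^2+\frac{2qM}{\|\mathbf t-\boldsymbol\theta\|}.\tag{15}$$

Since $1/4-\epsilon^2\ge\delta/2$, this gives $\|\mathbf t-\boldsymbol\theta\|\le4qM/\delta$. The first quartile is lower semicontinuous in $\mathbf t$, so a minimizer exists. By (14), every minimizer satisfies the bound. This proves (6).

(a) By Lemma 3 and Theorem 1 with $L=\eta/\delta$, we have $\liminf\delta b_2(\epsilon)\ge cQ(\eta)$ for every $\eta\in(0,c]$. If the errors are unbounded, let $\eta\to0$. If they are bounded, use (6).

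(b) For small $\delta$ we may take $L=\delta^{-2/3}$, which gives $b_2(\epsilon)\ge cQ(\delta^{1/3})/\delta$. The function $S$ is log-concave on $[0,\infty)$ and $S(0)=1$, so $S(r/3)\ge S(r)^{1/3}$. Hence $Q(\delta^{1/3})\ge Q(\delta)/3$. Now (6) and (8) give (7). In the standard normal model, $\rho$, $g_0$, $M$ and $\|\partial_1^2g\|_1$ can be taken independent of $p$, as asserted in Remark 1.

(c) For each fixed $\lambda\in(0,1)$ and small $\delta$, we may take $L=\delta^{-\lambda}$. By (8), $Q(\delta L)\ge\delta^{\lambda/(2a)}Q(\delta)/C$. Combine Theorem 1 with (6), and let $\lambda\to0$.

(d) Take $g^+=g$ and $L$ constant, and use (8). An example is $g(\mathbf x)=\prod_ik(x_i)$. It satisfies **A2**(i) because every unit vector has a coordinate of modulus at least $p^{-1/2}$. ∎

**Proof of Theorem 3:** *Lower bound.* Let $\|\mathbf e\|=1$ and let $r$ be a Lebesgue point of $g_{\mathbf e}$. Let $p_0$ and $p_1$ be the densities of $(\mathbf x,u)$ and $(\mathbf x,\Delta(\mathbf e'\mathbf x-r)+u)$. Since $f$ is symmetric and unimodal,

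$$\Delta\int\min(p_0,p_1)=\int S(|s|/2)\,g_{\mathbf e}(r+s/\Delta)\,ds\longrightarrow4g_{\mathbf e}(r)E|u|\qquad\text{as }\Delta\to\infty.$$

The limit holds because $S(|s|/2)$ is integrable and nonincreasing in $|s|$. By (9), and taking the supremum over $\mathbf e$ and $r$, we get $\liminf\delta b_\infty(\epsilon)\ge ME|u|$.

*A testing inequality.* Let $H_0\in V_\epsilon(\boldsymbol\theta_0)$ and $H_1\in V_\epsilon(\boldsymbol\theta_1)$, with $\Delta=\|\boldsymbol\theta_1-\boldsymbol\theta_0\|>0$. Translate them so that their central laws are $P_{\boldsymbol\theta_0}$ and $P_{\boldsymbol\theta_1}$. Then replace all laws by their images under

$$(v,w)=(y-\boldsymbol\theta_0'\mathbf x,\ y-\boldsymbol\theta_1'\mathbf x).$$

The central laws $P_0$ and $P_1$ are now those of $(u,u-X)$ and $(u+X,u)$, where $X=(\boldsymbol\theta_1-\boldsymbol\theta_0)'\mathbf x$ has density at most $M/\Delta$.

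Let $J$ be a law on $\mathbb R$ with first absolute moment $\mu_J$. Suppose that $\bar H=H_0*(J\otimes J)$ is the translate of $H_1*(J\otimes J)$ by some $(v_0,w_0)$. Then $\bar H$ dominates $1-\epsilon$ times the law of each of

$$(u+j_1,\ u-X+j_2)\qquad\text{and}\qquad(u+X+j_1+v_0,\ u+j_2+w_0),$$

where $j_1$ and $j_2$ are independent draws from $J$. Condition on $(u,j_1,j_2)$. The first law gives the set $\{|v|>|w-w_0|\}$ mass at most $2M(E|u|+\mu_J)/\Delta$. The second law gives its complement at most the same mass. Hence

$$1\ge2(1-\epsilon)\big[1-2M(E|u|+\mu_J)/\Delta\big],$$

that is,

$$\delta\Delta\le2(1-\epsilon)M(E|u|+\mu_J).\tag{16}$$

If the original distributions were equal, we can take $J$ to be the point mass at zero. This proves the assertion about $b_\infty$.

*Triples.* Now assume $D_3(H_0)=D_3(H_1)$. Fix $s_0>0$ such that $f_0=\min_{|s|\le s_0}\widehat f(s)>0$. We may assume $\Delta\ge ME|u|/\delta$, since smaller values already satisfy the bound we seek. We claim that, for small $\delta$ and uniformly in $H_0$ and $H_1$,

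$$\widehat H_0(s,0)\ne0\qquad\text{for }|s|\le s_0.\tag{17}$$

Write $H_0=(1-\epsilon)P_0+\epsilon G$. The pairs with at least one member drawn from $P_0$ give the strip $\{|w|\le\sqrt\Delta\}$ mass at most $2M/\sqrt\Delta$ under $D_2(H_0)$. The law $D_2(P_1)$ gives this strip mass $1-o(1)$. Moreover,

$$D_2(H_0)=D_2(H_1)\ge(1-\epsilon)^2D_2(P_1).$$

Intersecting with the strip, we obtain $D_2(G)(F)\ge D_2(P_1)(F)-o(1)$, uniformly over Borel sets $F$. These two probability measures are therefore at total variation distance $o(1)$. Consequently,

$$|\widehat G(s,0)|^2\le|\widehat g(s(\boldsymbol\theta_1-\boldsymbol\theta_0))|^2+o(1)\qquad\text{uniformly in }s.$$

By the Riemann–Lebesgue lemma, there is $\lambda$ such that $|\widehat g(\boldsymbol\xi)|\le f_0/2$ for $\|\boldsymbol\xi\|\ge\lambda$. For $\lambda/\Delta\le|s|\le s_0$ and small $\delta$, we then have

$$|\widehat H_0(s,0)|\ge(1-\epsilon)f_0-\epsilon|\widehat G(s,0)|>0.$$

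Since $u$ is symmetric with a finite mean, $1-\widehat f(s)=o(|s|)$. For $|s|\le\lambda/\Delta=O(\delta)$, it follows that

$$|\widehat H_0(s,0)|\ge(1-\epsilon)\widehat f(s)-\epsilon=2\delta-o(\delta)>0.$$

This proves (17). In the same way, $\widehat H_1(0,t)\ne0$ for $|t|\le s_0$. As $|\widehat H_0|=|\widehat H_1|$, neither transform vanishes on either segment.

We now use the standard triple correlation identity. Equality of the laws $D_3$ means that

$$\widehat H(\boldsymbol\xi_1)\,\widehat H(\boldsymbol\xi_2)\,\overline{\widehat H(\boldsymbol\xi_1+\boldsymbol\xi_2)}$$

is the same for $H=H_0$ and $H=H_1$. On each segment, the ratio $\widehat H_1/\widehat H_0$ is therefore continuous, of modulus one, and multiplicative for sums that stay in the segment. It equals $e^{iv_0s}$ on the first segment and $e^{iw_0t}$ on the second, for some real $v_0$ and $w_0$. Taking $\boldsymbol\xi_1=(s,0)$ and $\boldsymbol\xi_2=(0,t)$ gives

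$$\widehat H_1(s,t)=e^{i(v_0s+w_0t)}\widehat H_0(s,t),\qquad|s|,|t|\le s_0.$$

Let $J$ have density proportional to $[\sin(s_0r/4)/r]^4$. Its transform is supported in $[-s_0,s_0]$, and $\mu_J=C/s_0$ for an absolute constant $C$. Then $H_0*(J\otimes J)$ and $H_1*(J\otimes J)$ are translates of each other, and (16) yields

$$\limsup\delta\,b_3(\epsilon)\le M(E|u|+C/s_0).$$

Some admissible $s_0$ always exists, and $b_3\ge b_\infty$, so $b_3\asymp1/\delta$. If $\widehat f$ has no zeros, let $s_0\to\infty$. ∎

**Proof of Theorem 4:** For the densities $p_0$ and $p_1$ of $P_{\mathbf 0}$ and $P_{\boldsymbol\theta}$,

$$\int\min(p_0,p_1)=1-(2/\pi)\arctan(\|\boldsymbol\theta\|/2).$$

By (9), $b_\infty(\epsilon)\ge2\tan\{\pi\epsilon/(2(1-\epsilon))\}\ge\pi\epsilon$.

For the upper bound, consider any sequence $\epsilon\to0$ and any corresponding pairs in (3). After a common linear transformation and separate translations,

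$$H_0=(1-\epsilon)P_{\mathbf 0}+\epsilon G_0,\qquad H_1=(1-\epsilon)P_{\boldsymbol\theta}+\epsilon G_1,$$

where $\widehat P_{\boldsymbol\theta}(\boldsymbol\xi,t)=\exp\{-(\|\boldsymbol\xi+t\boldsymbol\theta\|^2+t^2)/2\}$. The equation $|\widehat H_0|^2=|\widehat H_1|^2$ reads

$$(1-\epsilon)^2\,\frac{\widehat P_{\boldsymbol\theta}^2-\widehat P_{\mathbf 0}^2}\epsilon=2(1-\epsilon)\big(\widehat P_{\mathbf 0}\operatorname{Re}\widehat G_0-\widehat P_{\boldsymbol\theta}\operatorname{Re}\widehat G_1\big)+\epsilon\big(|\widehat G_0|^2-|\widehat G_1|^2\big).$$

The right side is bounded. Evaluating at $(\boldsymbol\theta/\|\boldsymbol\theta\|,1)$ shows that $\boldsymbol\theta=O(\epsilon)$. Along any subsequence on which $\boldsymbol\theta/\epsilon\to\mathbf d$, we get the pointwise limit

$$\operatorname{Re}(\widehat G_0-\widehat G_1)\longrightarrow-t\,\mathbf d'\boldsymbol\xi\,\widehat P_{\mathbf 0}.$$

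The left side is the transform of a signed measure with total variation at most 2. The limit is the transform of $(\mathbf d'\mathbf x)\,y\,p_0(\mathbf x,y)$, whose $L^1$ norm is $2\|\mathbf d\|/\pi$. Testing against Schwartz functions and using dominated convergence, we obtain $2\|\mathbf d\|/\pi\le2$. Thus $\limsup b_2(\epsilon)/\epsilon\le\pi$. ∎

**Proof of Corollary 1:** In the standard normal regression model, $P_{\boldsymbol\theta_0}$ and $P_{\boldsymbol\theta_1}$ are normal laws on $\mathbb R^{p+1}$. If $\Delta=\|\boldsymbol\theta_1-\boldsymbol\theta_0\|$, then $\Gamma_0^{-1}\Gamma_1$ has eigenvalues $\lambda$ and $1/\lambda$ with $\lambda+1/\lambda=2+\Delta^2$. Hence $\operatorname{cond}(\Gamma_0,\Gamma_1)\ge\Delta^4$, and both lower bounds follow from Theorems 2(b) and 3.

For the upper bounds, choose coordinates in which $\Gamma_0=I$ and $\Gamma_1$ is diagonal, with largest entry $\lambda_1$ in the first position and smallest entry $\lambda_2$ in the second.

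Suppose that $H_0=H_1$, and put $r=(\lambda_1/\lambda_2)^{1/4}$. The set $\{|z_1-\mu_{0,1}|\le r|z_2-\mu_{1,2}|\}$ has probability at least $1-1/r$ under the first normal law, and at most $1/r$ under the second. So $1\ge2(1-\epsilon)(1-1/r)$, which gives $r\le1/\delta$.

Suppose instead that $D_2(H_0)=D_2(H_1)$. The arguments for (14) and (15), applied to the first coordinate, give $\lambda_1^{1/2}\le C\sqrt{\log(1/\delta)}/\delta$. Interchanging $H_0$ and $H_1$ and using the second coordinate gives the same bound for $\lambda_2^{-1/2}$.

The last assertion follows from $\operatorname{cond}(\Gamma_0,\Gamma_1)\le\operatorname{cond}(\Gamma_0,\Gamma)\operatorname{cond}(\Gamma_1,\Gamma)$, where $\Gamma$ is the common value of the functional at $H_0$ and $H_1$. ∎

**Proof of Corollary 2:** Choose $H_0$ and $H_1$ as in (3), with $\|\boldsymbol\theta_1-\boldsymbol\theta_0\|>b$. Draw the $\mathbf a_i$ independently from $N(\mathbf 0,\lambda I)$. As $\lambda\to\infty$, the total variation distance between the laws of

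$$(\mathbf z_{i1},\ \mathbf z_{i2}-\mathbf z_{i1})\qquad\text{and}\qquad(\mathbf a_i,\ \mathbf z^\circ_{i2}-\mathbf z^\circ_{i1})$$

tends to zero. This follows by conditioning on the $\mathbf z^\circ_{ij}$ and using dominated convergence. The second law is the same under $H_0$ and $H_1$. For fixed $n$, the two laws of the whole sample are therefore at distance $o(1)$.

The events $\{\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|\le b/2\}$ and $\{\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_1\|\le b/2\}$ are disjoint. Their probabilities under the respective laws thus sum to at most $1+o(1)$. The result follows, since the supremum over the $\mathbf a_i$ is at least the average. ∎
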